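# How Many People Does a Counterfactual Repair Harm?

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box classifier can be repaired by reweighting the inputs of a disadvantaged group into a *counterfactual distribution*, and then moving each individual there by optimal transport. The group gains on average, but some of its members may lose a favorable decision. We bound how many. For a linear classifier and log-concave inputs, closing a parity gap $\delta$ harms a fraction $O(\delta\sqrt{\log(1/\delta)})$ of the group, uniformly over the dimension and over all strictly convex costs. The logarithm disappears for scores with bounded range and density, and harm of order $\delta$ occurs with three features. Without log-concavity, closing an arbitrarily small gap can reverse almost every decision. The upper bounds come from a new transport inequality: optimal transport from a log-concave distribution changes any convex function, in root mean square, by at most five times its range times the Hellinger distance.

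## 1. Introduction

Wang, Ustun and Calmon (2018, 2019) reduce the disparate impact of a fixed classifier in two steps. A descent procedure first reweights the minority group's inputs until a discrimination metric vanishes. An optimal transport problem then turns these weights into a preprocessor, which edits each individual's features before classification. They argue that the repair benefits the affected group on average, and so gives its members a reason to opt in.

An applicant who is accepted today will want to know whether she is still accepted after the repair. The average does not settle this, for two reasons:

- Under a cost such as squared distance, even a slight reweighting can move every individual.
- The cost ignores the classifier. The features that determine a decision may be almost free to change, so a cheap preprocessor may still alter many decisions.

We ask whether a small gap guarantees that few individuals are harmed, whatever cost the user selects. We make three contributions:

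1. We show that the answer is negative in general, even for a linear classifier with two features and the squared Euclidean cost (Proposition 2).

2. We show that it is positive for log-concave inputs. Optimal transport then nearly preserves every bounded convex score and every linear decision, with constants that depend on neither the dimension nor the cost (Theorems 1–3).

3. We determine the worst-case harm from closing a parity gap $\delta$ with a linear classifier and log-concave inputs, up to a factor of order $\sqrt{\log(1/\delta)}$. For scores with bounded range and density, we determine its order exactly (Corollary 1 and Proposition 3).

Our proofs start from the displacement convexity argument of McCann (1997). The best bound we can derive from existing transport inequalities has order $\kappa^{1/3}\delta^{2/3}$, where $\kappa$ is the condition number of the input covariance, and is specific to the quadratic cost. Section 5 gives this comparison.

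## 2. Framework

This section defines the repair and the harm that it causes.

### Preliminaries

The minority group has inputs $X\in\mathbb R^d$ with distribution $P_0$ and density $p$. We write $\mathbb E_0$ for expectation under $P_0$. We call $P_0$ *log-concave* if $\log p$ is concave. Examples include Gaussians, products of exponential distributions, and uniform distributions on convex bodies.

The classifier thresholds a *score* $g:\mathbb R^d\to\mathbb R$, so that $h=\mathbb 1[g>t]$ or $h=\mathbb 1[g\le t]$. It is *linear* if $g$ is linear. The decision $h=1$ is favorable, and $a\triangleq P_0(h=1)\in(0,1)$ is the acceptance rate.

### Counterfactual Distributions

The descent procedure of Wang et al. (2018, Algorithm 1) repeatedly multiplies the weight of $x$ by $1-\epsilon\psi(x)$, where $\psi$ is the influence function of a discrimination metric. We work at the population level, where its output has the following form.

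**Definition 1.** A *reweighting* of $P_0$ is a probability distribution $Q_X$ with density $\rho p$. It has *size at most* $H>0$ if
$$\mathbb E_0\big[(\sqrt\rho-1)^2\big]\le H^2,$$
that is, if its Hellinger distance from $P_0$ is at most $H$.

Small gaps lead to small reweightings.

**Proposition 1.**

*(i) Suppose that the majority is accepted at rate $a+\delta$, with $\delta>0$. If descent under statistical parity (the metric DA with $\lambda=0$ in Wang et al., 2018) closes the gap, then it returns*
$$\rho=1+\frac{\delta}{a}\,h-\frac{\delta}{1-a}\,(1-h).\tag{1}$$
*This reweighting has size at most $\delta/\sqrt{a(1-a)}$.*

*(ii) Suppose that the minority and majority have false negative rates $1>m_0>m_1>0$, and let $\Delta\triangleq\operatorname{logit}m_0-\operatorname{logit}m_1$. Run descent in continuous time, $\partial_\tau\log\rho_\tau=-\psi_\tau$, and stop at any time before the gap changes sign. The output has size at most $\Delta/2$. The same holds for false positive rates.*

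### Harm

**Definition 2.** Let $c:\mathbb R^d\to[0,\infty)$ be strictly convex. A *preprocessor* is a coupling $\gamma$ of $X\sim P_0$ and $\widetilde X\sim Q_X$ that minimizes $\mathbb E[c(X-\widetilde X)]$, the minimum being finite. Its *harm* and *churn* are
$$\mathsf{harm}\triangleq\Pr\big(h(X)=1,\ h(\widetilde X)=0\big),\qquad \mathsf{churn}\triangleq\Pr\big(h(X)\ne h(\widetilde X)\big).$$

Under (1), we have $\mathsf{churn}=\delta+2\,\mathsf{harm}$. If harmed individuals may opt out, the minority is accepted at rate $a+\delta+\mathsf{harm}$. Harm is therefore also the amount by which a voluntary repair misses parity.

If the cost were instead a metric, some optimal coupling would leave the common mass of $P_0$ and $Q_X$ in place, and would harm nobody under (1). This covers squared distance on binary features. Real-valued features behave differently.

**Proposition 2.** *For every $\delta=1/(2n)$ with integer $n\ge3$, there are a density on $\mathbb R^2$ and a linear classifier with $a=1/2$ such that the preprocessor for (1), under the squared Euclidean cost, has*
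$$\mathsf{harm}\ge\tfrac12-4\delta,\qquad \mathsf{churn}\ge1-7\delta.$$

For small $\delta$, this repair rejects nearly everyone who had been accepted.

## 3. Methodology

Throughout this section, $P_0$ is log-concave, $Q_X$ is any reweighting of size at most $H$, and $(X,\widetilde X)$ is any preprocessor. We study the midpoints of the transport, and use them to control first scores and then decisions. Proofs appear in Appendix A.

### Midpoints

Let
$$\bar X\triangleq\frac{X+\widetilde X}{2},\qquad W\triangleq\rho(\widetilde X)^{-1/2}.$$
For every Borel function $G\ge0$, the definition of $W$ gives
$$\mathbb E[WG(\widetilde X)]=\mathbb E_0[\sqrt\rho\,G],\qquad \mathbb E[W^2G(\widetilde X)]\le\mathbb E_0[G],\qquad \mathbb E[(1-W)^2]\le H^2.\tag{2}$$

The first lemma is a form of McCann's (1997) Jacobian estimate; see Ambrosio et al. (2008) for non-quadratic costs. It is the only step that uses optimality.

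**Lemma 1.** *For every Borel function $G\ge0$, we have $\mathbb E[WG(\bar X)]\le\mathbb E_0[G]$.*

Now consider the Jensen gap of a function $f$ along the transport,
$$J_f\triangleq f(X)+f(\widetilde X)-2f(\bar X).$$
Comparing the three terms separately would bound its mean by $O(H)$. The next lemma arranges them so that the first-order terms cancel.

**Lemma 2.** *For every Borel function $f:\mathbb R^d\to[0,1]$,*
$$\mathbb E[WJ_f]\le H^2+\mathbb E\big[(f(\widetilde X)-f(X))(1-W)\big].$$

For convex $f$, the gap $J_f$ is nonnegative. Individuals who move in opposite directions therefore cannot offset one another.

### Stability of Scores

We first apply Lemma 2 to the square of a clipped score. We write $\|Z\|_2\triangleq\mathbb E[Z^2]^{1/2}$.

**Theorem 1.** *Let $g$ be convex and let $R>0$.*

*(i) If $g(X)$ lies in an interval of length $R$ almost surely, then*
$$\|g(\widetilde X)-g(X)\|_2\le5RH.$$

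*(ii) If $P_0(g>t+R)\le H^2$, then the clipped score $u\triangleq\min\{(g-t)_+/R,\,1\}$ satisfies*
$$\|u(\widetilde X)-u(X)\|_2\le6.25\,H.$$

Theorem 1 requires no Lipschitz condition and involves no norm on $\mathbb R^d$. For instance, a bounded feature moves by at most $5H$ times its own range in root mean square, however little the cost charges for moving it.

### Stability of Decisions

A function with a kink at $t$ has a positive Jensen gap whenever the score crosses $t$. This lets us count changed decisions.

**Theorem 2.** *Let $g$ be convex, and suppose that $P_0(g>t+R)\le H^2$. For every $0<r\le R$,*
$$\mathsf{churn}\le3P_0(|g-t|\le r)+23H^2R/r.\tag{3}$$
*In particular, if $g(X)$ lies in an interval of length $R$ and has density at most $L$, then*
$$\mathsf{churn}\le24\sqrt{LR}\,H.\tag{4}$$

The product $LR$ does not depend on the scale of the score, and equals one when the score is uniformly distributed. For linear classifiers, no condition on the score is needed.

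**Theorem 3.** *Let $h$ be linear and let $\mu\triangleq\min\{a,1-a\}$. If $H^2\le\mu$, then*
$$\mathsf{churn}\le34H\sqrt{\mu\log(e\mu/H^2)}.\tag{5}$$
*Otherwise, $\mathsf{churn}\le5H^2$. In either case, if $H\le1$, then*
$$\mathsf{churn}\le34H\sqrt{\log(e/H)}.\tag{6}$$

## 4. Use Cases and Demonstrations

We now apply these bounds to the distributions that descent produces.

### 4.1 Closing a Parity Gap

**Corollary 1.** *Let $P_0$ be log-concave and let $Q_X$ be given by (1). For every linear classifier, every dimension and every strictly convex cost,*
$$\mathsf{harm}\le34\,\delta\sqrt{\log(e/\delta)}.\tag{7}$$
*For every convex score such that $g(X)$ lies in an interval of length $R$ and has density at most $L$,*
$$\mathsf{harm}\le12\,\delta\sqrt{\frac{LR}{a(1-a)}}.\tag{8}$$

Any repair that raises the acceptance rate by $\delta$ must change a fraction $\delta$ of the decisions. Corollary 1 shows that the preprocessor comes close to this minimum, although its cost never refers to the classifier. The linear dependence of harm on $\delta$ cannot be improved.

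**Proposition 3.** *Let $P_0$ be uniform on the prism $\{0<x_2<x_1<1,\ 0<x_3<1\}$, and let*
$$h(x)=\mathbb 1\big[x_3<x_2-(x_1-\tfrac12)/4\big].$$
*There is a constant $c_0>0$ with the following property. For every sufficiently small $\delta>0$, some weighted squared Euclidean cost gives a preprocessor for (1) with $\mathsf{harm}\ge c_0\delta$.*

This score has bounded range and density. By (8), its worst-case harm over all costs is therefore $\Theta(\delta)$.

### 4.2 Other Metrics and Classifiers

The weights produced for error rates depend on the outcome model as well as on $h$. Our bounds still apply, because they depend on a reweighting only through its size. Proposition 1(ii) and (6) give the following.

**Corollary 2.** *In the setting of Proposition 1(ii), let $P_0$ be log-concave, $h$ linear and $\Delta\le2$. Every preprocessor satisfies*
$$\mathsf{churn}\le17\Delta\sqrt{\log(2e/\Delta)}.$$

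Since (6) holds for every hyperplane, it also protects the decisions of any other linear model that reads the preprocessed data. For a decision tree with $k$ linear splits, a union bound multiplies (6) by $k$. For logistic regression with any coefficients, integrating (6) over thresholds bounds the mean absolute change in predicted probability by $34H\sqrt{\log(e/H)}$.

## 5. Discussion and Related Work

We close with the closest earlier results, the questions left open, and an extension beyond log-concavity.

### Related Work

*Repair by Transport:* Feldman et al. (2015) and Gordaliza et al. (2019) transport the groups to a common distribution. Wang et al. (2018, 2019) transport one group to a reweighting of itself and keep the classifier fixed, which is the structure that we use. We know of no earlier bound on the individual harm of their preprocessor. The term *churn* is from Milani Fard et al. (2016).

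*Transport Inequalities:* Liu (2020) proves $W_2^2(P_0,Q_X)\le2C_P\,\chi^2(Q_X\|P_0)$, where $W_2$ is the Wasserstein distance and $C_P$ is the Poincaré constant of $P_0$. The recently proved Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026) bounds $C_P$ by a constant times the largest covariance eigenvalue. For the squared Euclidean cost and a unit-norm linear score with variance $\sigma^2$, Chebyshev's inequality gives
$$\mathsf{churn}\le O(r/\sigma)+W_2^2/r^2\quad\text{for all }r>0.$$
For (1) with $a$ fixed, these results yield $O(\kappa^{1/3}\delta^{2/3})$. Corollary 1 raises the exponent to its optimal value, removes $\kappa$, and covers all strictly convex costs. It uses no Poincaré inequality.

Other transport inequalities for log-concave measures bound the optimal value of a specially chosen cost (Cordero-Erausquin, 2017; Cordero-Erausquin and Gozlan, 2017). Theorem 1 instead controls the coupling selected by an arbitrary strictly convex cost. Recent stability estimates compare transport maps as their marginals vary (Caja-Lopez et al., 2026; Wang and Wang, 2026), which is a different question from uniformity over costs. For the quadratic cost, Caffarelli (2000) gives conditions under which the optimal map increases every coordinate, which excludes harm for increasing classifiers.

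*Proof Ideas:* Eldan and Klartag (2014) bound a transport distance by following the function $|x|^2$ along transport segments, together with a thin-shell estimate. We also follow a convex function along segments, but rely on the cancellation in Lemma 2. Inserting a concave weight into a curvature inequality is familiar from twisted $L^2$ estimates (Ohsawa and Takegoshi, 1987). Proposition 1(ii) uses the standard relative-entropy argument for multiplicative updates (Kivinen and Warmuth, 1997).

### Limitations

*Sharpness:* We do not know whether the factor $\sqrt{\log(e/\delta)}$ in (7) is necessary. Our constants are not optimized, and are too large to certify a repair at gaps of several percent.

*Scope:* The results concern exact transport between population distributions. Corollary 2 bounds changed decisions. It does not assert that error rates become equal, since a preprocessor moves features without changing labels.

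### Extensions

*Departures from Log-Concavity:* For an arbitrary density $p$, define
$$D\triangleq\Big(1-p(\bar X)\big/\sqrt{p(X)p(\widetilde X)}\Big)_+,$$
and enlarge $H$ so that $\mathbb E[D]\le H^2$. Inequality (9) below gives $\mathbb E[W(1-D)G(\bar X)]\le\mathbb E_0[G]$. Moreover, $\mathbb E[WD]\le\mathbb E[D]+H\|D\|_2\le2H^2$. Lemma 2 therefore holds with $5H^2$ in place of $H^2$, and the proofs of Theorems 1 and 2 go through with larger universal constants. If $\log p-K|x|^2/2$ is concave for some $K\ge0$, then $D\le K|X-\widetilde X|^2/8$. For the squared Euclidean cost, it then suffices that $H^2\ge KW_2^2/8$.

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

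L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

F.-U. Caja-Lopez, M. Delgadino, and J. Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge–Kantorovich distance. arXiv:2605.24232, 2026.

G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM Journal on Mathematical Analysis*, 41, 2010.

D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms and applications. *Canadian Journal of Mathematics*, 69, 2017.

D. Cordero-Erausquin and N. Gozlan. Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli*, 23, 2017.

R. Eldan and B. Klartag. Dimensionality and the stability of the Brunn–Minkowski inequality. *Annali della Scuola Normale Superiore di Pisa*, 13, 2014.

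M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. In *KDD*, 2015.

P. Gordaliza, E. del Barrio, F. Gamboa, and J.-M. Loubes. Obtaining fairness using optimal transport theory. In *ICML*, 2019.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128, 1997.

M. Milani Fard, Q. Cormier, K. Canini, and M. Gupta. Launch and iterate: Reducing prediction churn. In *NeurIPS*, 2016.

T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Mathematische Zeitschrift*, 195, 1987.

F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

H. Wang, B. Ustun, and F. Calmon. Avoiding discrimination with counterfactual distributions. In *NeurIPS Workshop on Ethical, Social and Governance Issues in AI*, 2018.

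H. Wang, B. Ustun, and F. Calmon. Repairing without retraining: Avoiding disparate impact with counterfactual distributions. In *ICML*, 2019.

S. Wang and X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 1

*Proof.* (i) The influence function for this metric is an affine function of $h$ (Wang et al., 2018, Proposition 5). The weights therefore depend on $x$ only through $h(x)$, and the condition $Q_X(h=1)=a+\delta$ forces (1). Then
$$\mathbb E_0[(\sqrt\rho-1)^2]\le\mathbb E_0[(\rho-1)^2]=\frac{\delta^2}{a(1-a)}.$$

(ii) For false negatives, let $\eta(x)$ be the minority's probability of a positive label given $x$, and let $\ell=1-h$. For false positives, let $\eta(x)$ be the probability of a negative label, and let $\ell=h$. The error rate and its influence function at $Q_\tau=\rho_\tau P_0$ are
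$$m(Q)=\frac{\mathbb E_Q[\eta\ell]}{\mathbb E_Q[\eta]},\qquad \psi_\tau=\frac{\eta\,(\ell-m(Q_\tau))}{\mathbb E_{Q_\tau}[\eta]}.$$
Let $P^\theta\propto e^{-\theta\ell}P_0$ and $Q^*=P^\Delta$. Since $\ell$ is binary, $m(Q^*)=m_1$ and
$$\mathrm D_{\mathrm{KL}}(Q^*\|P_0)=\int_0^\Delta\theta\operatorname{Var}_{P^\theta}(\ell)\,d\theta\le\Delta^2/8.$$
While $m(Q_\tau)\ge m_1$, we have $\mathbb E_{Q^*}[\psi_\tau]\le0$. Hence $\mathbb E_{Q^*}[\log\rho_\tau]\ge0$. By Jensen's inequality,
$$\log\mathbb E_0[\sqrt{\rho_\tau}]\ge\tfrac12\mathbb E_{Q^*}[\log\rho_\tau]-\mathrm D_{\mathrm{KL}}(Q^*\|P_0)\ge-\Delta^2/8.$$
Thus $\mathbb E_0[(\sqrt{\rho_\tau}-1)^2]=2-2\mathbb E_0[\sqrt{\rho_\tau}]\le\Delta^2/4$. □

### A.2 Proof of Lemma 1

*Proof.* We show that an optimal coupling $\gamma$ of any two densities $p$ and $q$, with finite cost, satisfies
$$\int\frac{F\big((x+y)/2\big)}{\sqrt{p(x)q(y)}}\,d\gamma(x,y)\le\int F(z)\,dz\quad\text{for all Borel }F\ge0.\tag{9}$$
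The lemma follows by taking $q=\rho p$ and $F=Gp$, since log-concavity gives $p((x+y)/2)\ge\sqrt{p(x)p(y)}$.

**1. Smooth costs and bounded supports.** Suppose that both densities are supported in a closed ball $\Omega$, and that $c$ is smooth with positive definite Hessian. By Kantorovich duality, there is a continuous function $\zeta$ such that $\gamma$ is concentrated on pairs $(x,y)$ attaining the minimum in
$$\varphi(x)\triangleq\min_{y\in\Omega}\{c(x-y)-\zeta(y)\}.$$
The function $\varphi$ is locally semiconcave. By Alexandrov's theorem, there is a Borel set $E$ of full measure on which $\varphi$ has a second-order expansion and $\nabla\varphi|_E$ is differentiable. For $x\in E$, any minimizer $y$ satisfies
$$\nabla c(x-y)=\nabla\varphi(x),\qquad N\triangleq\nabla^2c(x-y)-\nabla^2\varphi(x)\succeq0.$$
Hence $y=T(x)\triangleq x-(\nabla c)^{-1}(\nabla\varphi(x))$. The derivative $DT=(\nabla^2c(x-y))^{-1}N$ has real eigenvalues $\lambda_i\ge0$. The midpoint map $\bar T(x)\triangleq(x+T(x))/2$ therefore satisfies
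$$\det D\bar T=\prod_i\frac{1+\lambda_i}{2}\ge\sqrt{\det DT}.$$

The map $\bar T$ is injective on $E$. To see this, suppose that $\bar T(x)=\bar T(x')$, and put $v=x-T(x)$ and $v'=x'-T(x')$. Then $x-T(x')=x'-T(x)=(v+v')/2$. Minimality in the definition of $\varphi$ gives $c(v)+c(v')\le2c((v+v')/2)$. Strict convexity forces $v=v'$, and so $x=x'$.

The area formula applies to $T$ and $\bar T$, because $E$ is a countable union of sets on which they are Lipschitz. The image of $\{\det DT=0\}$ under $T$ is Lebesgue null. Since $T$ pushes $p$ forward to a density, this set has zero mass under $p$. The area formula also expresses $q(y)$, for almost every $y$, as the sum of $p(x)/\det DT(x)$ over the remaining preimages of $y$. Thus $\det DT(x)\ge p(x)/q(T(x))$ for $p$-almost every $x$. It follows that
$$\int F\ge\int_EF(\bar T(x))\det D\bar T(x)\,dx\ge\int_{\{p>0\}} F(\bar T(x))\sqrt{\frac{p(x)}{q(T(x))}}\,dx,$$
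which is (9).

**2. General costs and bounded supports.** Mollify $c$ and add $|z|^2/n$ to obtain costs $c_n$ as in Step 1 that converge to $c$ locally uniformly. For a strictly convex cost, the optimal coupling of two compactly supported densities is unique (Santambrogio, 2015, Theorem 1.17). Every weak limit of the optimal couplings $\gamma_n$ for $c_n$ is optimal for $c$, so $\gamma_n\to\gamma$ weakly.

Let $F\ge0$ be continuous with compact support, and put $A_k=\min\{p^{-1/2},k\}$ and $B_k=\min\{q^{-1/2},k\}$. All the couplings have the same marginals. Approximating $A_k$ in $L^1(p)$ and $B_k$ in $L^1(q)$ by continuous functions bounded by $k$ therefore shows that
$$\int A_k(x)B_k(y)F\Big(\frac{x+y}2\Big)d\gamma=\lim_n\int A_k(x)B_k(y)F\Big(\frac{x+y}2\Big)d\gamma_n\le\int F.$$
Letting $k\to\infty$ proves (9) for these $F$. It extends to Borel $F$ by regularity of locally finite measures.

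**3. Unbounded supports.** Restrict $\gamma$ to $\{|x|\le n,\ |y|\le n\}$, and let $\alpha_n$ be the mass retained. The normalized restriction is optimal between its own marginals, since otherwise we could improve $\gamma$. Those marginals have densities at most $p/\alpha_n$ and $q/\alpha_n$. Step 2 therefore gives (9) with the left-hand integral restricted to this set. Monotone convergence completes the proof. □

### A.3 Proof of Lemma 2

*Proof.* Let $G=1-f$, so that $J_f=2G(\bar X)-G(X)-G(\widetilde X)$. Lemma 1 gives
$$\begin{aligned}\mathbb E[WJ_f]&\le\mathbb E\big[2G(X)-WG(X)-WG(\widetilde X)\big]\\&=\mathbb E\big[G(X)+G(\widetilde X)-2WG(\widetilde X)\big]+\mathbb E\big[(G(X)-G(\widetilde X))(1-W)\big].\end{aligned}$$
By (2), the first expectation on the last line equals $\mathbb E_0[G\,(1+\rho-2\sqrt\rho)]$, which is at most $H^2$. In the second, $G(X)-G(\widetilde X)=f(\widetilde X)-f(X)$. □

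### A.4 Proof of Theorem 1

*Proof.* We begin with (ii). Let $A=\{g>t+R\}$, and let $B$ be the event that $X\in A$ or $\widetilde X\in A$. By (2) and the Cauchy–Schwarz inequality, both $\mathbb E[W\mathbb 1_A(X)]$ and $\mathbb E[W\mathbb 1_A(\widetilde X)]=\mathbb E_0[\sqrt\rho\,\mathbb 1_A]$ are at most $P_0(A)+H\sqrt{P_0(A)}$. Hence
$$\mathbb E[W\mathbb 1_B]\le4H^2.\tag{10}$$

Let $U=|u(\widetilde X)-u(X)|$ and $f=u^2$. Outside $B$, convexity of $(g-t)_+$ gives $0\le u(\bar X)\le(u(X)+u(\widetilde X))/2$, so $J_f\ge U^2/2$. On $B$, one of $f(X)$ and $f(\widetilde X)$ equals one, so $J_f\ge-1$. In both cases,
$$J_f\ge\tfrac12U^2-\tfrac32\mathbb 1_B.$$
Also, $|f(\widetilde X)-f(X)|=U\,(u(X)+u(\widetilde X))\le U(2-U)$. Lemma 2 now gives
$$\tfrac12\mathbb E[WU^2]\le H^2+\tfrac32\mathbb E[W\mathbb 1_B]+\mathbb E\big[U(2-U)|1-W|\big].$$
Add $\frac12\mathbb E[(1-W)U^2]$ to both sides. Since $U(2-U)+U^2/2\le2U$, the Cauchy–Schwarz inequality and (2) yield
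$$\tfrac12\|U\|_2^2\le H^2+\tfrac32\mathbb E[W\mathbb 1_B]+2H\|U\|_2.\tag{11}$$
With (10), this gives $\|U\|_2\le(2+\sqrt{18})H\le6.25H$.

For (i), take $t$ to be the left endpoint of the interval. Since $Q_X\ll P_0$, the score $g(\widetilde X)$ lies in the same interval almost surely. Thus $B$ is null and $U=|g(\widetilde X)-g(X)|/R$. Now (11) gives $\|U\|_2\le(2+\sqrt6)H\le5H$. □

### A.5 Proof of Theorem 2

*Proof.* Keep $u$ and $B$ as above. Put $\alpha=g(X)-t$ and $\beta=g(\widetilde X)-t$. Let $C$ be the event that exactly one of them is positive, so that $\mathsf{churn}=\Pr(C)$. Define
$$Z\triangleq\alpha_++\beta_+-(\alpha+\beta)_+=\min\{|\alpha|,|\beta|\}\,\mathbb 1_C.$$
Outside $B$, convexity of $g$ gives $J_u\ge Z/R$. On $B$, we have $J_u\ge-1$. Apply Lemma 2 to $u$, and use (2), (10) and Theorem 1(ii):
$$\frac1R\,\mathbb E[WZ\mathbb 1_{B^c}]\le H^2+4H^2+6.25H^2=11.25H^2.\tag{12}$$

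Consider the measure $\gamma'\triangleq\min\{W,1\}^2\gamma$. Its first marginal is at most $P_0$ because $\gamma'\le\gamma$. Its second marginal is at most $P_0$ by (2), because $\gamma'\le W^2\gamma$. We also have $\gamma'\le W\gamma$. Since
$$C\subseteq B\cup\{|\alpha|\le r\}\cup\{|\beta|\le r\}\cup(\{Z>r\}\setminus B),$$
Markov's inequality and (12) give
$$\gamma'(C)\le2H^2+2P_0(|g-t|\le r)+11.25H^2R/r.$$
Next,
$$1=\big(\min\{W,1\}+(1-W)_+\big)^2\le\tfrac32\min\{W,1\}^2+3(1-W)^2.$$
Therefore $\Pr(C)\le\frac32\gamma'(C)+3H^2$. Since $R/r\ge1$, this proves (3).

For (4), we may assume that $t$ lies in the interval, as the churn is otherwise zero. Then $g(X)\le t+R$ almost surely. Take $r=2H\sqrt{R/L}$. If $r\le R$, then (3) gives
$$\mathsf{churn}\le6Lr+23H^2R/r=23.5\sqrt{LR}\,H.$$
If $r>R$, then $2H>\sqrt{LR}\ge1$ and (4) is trivial. □

### A.6 Proof of Theorem 3

*Proof.* The hyperplane $\{g=t\}$ is null under both distributions. Replacing $(g,t)$ by $(-g,-t)$ if necessary, we may assume that $P_0(g>t)=\mu$. If $H^2>\mu$, the triangle inequality in $L^2(P_0)$ gives
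$$\mathsf{churn}\le P_0(g>t)+Q_X(g>t)\le\mu+(\sqrt\mu+H)^2\le5H^2.$$

Suppose now that $H^2\le\mu$. Marginals of log-concave functions are log-concave, so the density, distribution function and survival function of $g(X)$ are log-concave. The point $t$ is interior to the support of $g(X)$. Write the density there as $\lambda\mu$, with $\lambda>0$, and let $\theta=\mu/(1-\mu)\le1$. Bounding the two log-probabilities by their tangent lines at $t$ gives, for all real $z$,
$$P_0(g>t+z)\le\mu e^{-\lambda z},\qquad P_0(g\le t+z)\le(1-\mu)e^{\theta\lambda z}.$$
Since $e^{\theta v}-1\le\theta(e^v-1)$, it follows that
$$P_0(|g-t|\le r)\le2\mu(e^{\lambda r}-1)\le2(e-1)\mu\lambda r\quad\text{for }0<\lambda r\le1.$$

Let $\Lambda=\log(e\mu/H^2)$, so that $1\le\Lambda\le\mu/H^2$. Choose
$$R=\Lambda/\lambda,\qquad r=H\sqrt{\Lambda/\mu}\,\big/\lambda.$$
Then $\lambda r\le1$, $r\le R$ and $P_0(g>t+R)\le H^2$. By (3),
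$$\mathsf{churn}\le\big(6(e-1)+23\big)H\sqrt{\mu\Lambda}\le34H\sqrt{\mu\Lambda}.$$
Finally, let $H\le1$. Bound (6) follows from $5H^2\le5H$ when $H^2>\mu$, and from $\mu\Lambda\le\frac12\log(e/H^2)\le\log(e/H)$ otherwise. □

### A.7 Proof of Corollary 1

*Proof.* We use $\mathsf{harm}\le\mathsf{churn}/2$. Bound (8) follows from (4) and Proposition 1(i).

For (7), suppose first that $\delta>\mu/2$. The rarer decision has probability $\mu$ under $P_0$ and at most $\mu+\delta$ under $Q_X$, so $\mathsf{churn}\le2\mu+\delta\le5\delta$.

If $\delta\le\mu/2$, take $H^2=2\delta^2/\mu\le\mu$. This choice is valid because $a(1-a)\ge\mu/2$. Then (5) gives
$$\mathsf{churn}\le34\sqrt2\,\delta\sqrt{\log\frac{e\mu^2}{2\delta^2}}\le68\,\delta\sqrt{\log(1/\delta)}.\qquad\square$$

## Appendix B. Supporting Material for the Lower Bounds

The *Knothe coupling* matches the first coordinates of two distributions monotonically, then the conditional distributions of their second coordinates, and so on. We use the following case of Carlier et al. (2010, Theorem 2.1). For two compactly supported densities, the optimal couplings for the costs
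$$c_\theta(z)=\sum_i\theta^{i-1}z_i^2$$
converge weakly to the Knothe coupling as $\theta\downarrow0$.

For a linear classifier, the event defining harm is an open set, up to a set that is null under every coupling. Hence
$$\liminf_{\theta\downarrow0}\mathsf{harm}(c_\theta)\ge\mathsf{harm}(\text{Knothe}).\tag{13}$$

### B.1 Proof of Proposition 2

*Proof.* Divide $[0,1]$ into $N=2n^2$ equal cells. Let $\sigma=-1$ on the first $n$ cells and $\sigma=+1$ on the last $n$. On the remaining *middle* cells, let $\sigma$ alternate as $+1,-1,\dots,+1,-1$.

Take $X_1$ uniform on $[0,1]$ and $X_2=\sigma(X_1)V$, where $V$ is independent of $X_1$ and uniform on $[1,2]$. Let $h=\mathbb 1[x_2>0]$. Then $a=1/2$, and (1) reads $\rho=1+\sigma(x_1)/n$ on the support.

Under the Knothe coupling, $X_1=\Phi(\widetilde X_1)$, where $\Phi(y)=y+\frac1n\int_0^y\sigma$. For $y$ in a middle cell,
$$\Big|\Phi(y)-\Big(y-\frac1N\Big)\Big|\le\frac1{nN}.$$
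Suppose that $\widetilde X_1$ lies in one of the $n^2-n$ negative middle cells, farther than $1/(nN)$ from its endpoints. Then $X_1$ lies in the preceding cell, which is positive, so the individual is harmed. Therefore
$$\mathsf{harm}(\text{Knothe})\ge\frac{n^2-n}{N}\Big(1-\frac2n\Big)\Big(1-\frac1n\Big)>\frac12-\frac2n=\frac12-4\delta.$$
By (13), the harm exceeds $\frac12-4\delta$ for some cost $c_\theta$. Multiplying the second feature by $\sqrt\theta$ makes this cost squared Euclidean and leaves $h$ unchanged. The churn bound follows from $\mathsf{churn}=\delta+2\,\mathsf{harm}$. □

### B.2 Proof of Proposition 3

*Proof.* Write $m=x_2-(x_1-\frac12)/4$. On the prism $m<1$, so $P_0(h=1\mid x_1,x_2)=m_+$. Averaging over $x_2$ gives
$$P_0(h=1\mid x_1)\ge\tfrac18+\tfrac14x_1,$$
with equality for $x_1\le\frac12$. The first feature has distribution function $z^2$. The continuous function $A(z)\triangleq P_0(h=1\mid X_1\le z)$ therefore satisfies $A(\frac12)=\frac5{24}$, while $a\ge\frac7{24}$.

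Parametrize (1) as $\rho=(1+\epsilon h)/(1+\epsilon a)$. Then $\delta=\epsilon a(1-a)/(1+\epsilon a)\le\epsilon$, and $\epsilon\to0$ as $\delta\to0$.

Fix $(x_1,x_2)$ with $m>0$. Let $(\tilde x_1,\tilde x_2)$ be its image under the Knothe coupling, and let $\tilde m$ be the corresponding value of $m$. Matching first coordinates gives
$$\frac{\tilde x_1}{x_1}=\sqrt{\frac{1+\epsilon a}{1+\epsilon A(\tilde x_1)}}=1+\frac\epsilon2\big(a-A(x_1)\big)+o(\epsilon).$$
This ratio is at most $\sqrt{1+\epsilon}$. Under $Q_X$, the conditional density of the second coordinate is at least $1/((1+\epsilon)\tilde x_1)$ on $(0,\tilde x_1)$. Its quantile at level $x_2/x_1$ therefore satisfies $\tilde x_2\le(1+\epsilon)^{3/2}x_2$. Hence
$$\tilde m\le m+\epsilon\Big(\tfrac32x_2-\tfrac18x_1\big(a-A(x_1)\big)\Big)+o(\epsilon).$$

Given $(x_1,x_2)$, the acceptance probability is $m$ before preprocessing. Afterwards it is
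$$\frac{(1+\epsilon)\tilde m_+}{1+\epsilon\tilde m_+}\le(1+\epsilon)\tilde m_+.$$
The conditional probability of harm is at least the difference between the two, and so at least $\epsilon b+o(\epsilon)$, where
$$b(x_1,x_2)\triangleq\tfrac18x_1\big(a-A(x_1)\big)-\tfrac32x_2-m.$$
The function $b$ is continuous and $b(\frac12,0)\ge\frac1{192}$. Points of the triangle near $(\frac12,0)$ with $x_1<\frac12$ therefore have both $m>0$ and $b>0$. By Fatou's lemma,
$$\liminf_{\epsilon\downarrow0}\frac{\mathsf{harm}(\text{Knothe})}{\epsilon}\ge\mathbb E_0\big[b_+\mathbb 1[m>0]\big]>0.$$
Let $c_0$ be half of this expectation. For all small $\delta$, the Knothe coupling has harm greater than $c_0\delta$. By (13), so does the preprocessor for some cost $c_\theta$. □
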